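# On the viability kernel of dynamic non-holonomic robots in polygonal workspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a point robot with unicycle dynamics, bounded acceleration and bounded turning rate, confined to a finite union of convex polygons. We prove that a state with speed $v$ is viable if and only if the robot can stop safely by braking fully and steering bang-bang with at most $C(1+|v|)^{3/2}$ reversals. Here $C$ depends on the workspace and the input bounds. The exponent is optimal, and the viability kernel is subanalytic. In a convex polygon, a viable trajectory starting on the barrier makes fewer reversals than wall contacts, counted until it stops or can leave the walls for good. For two walls meeting at an angle of at most $\pi/2$ and symmetric steering bounds, this determines the kernel through two explicit slaloms. The finite description allows the kernel to be imposed exactly in Model Predictive Control (MPC).

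## 1. Introduction

A robot with bounded acceleration can satisfy its state constraints and yet be unable to avoid a later collision. The states without this defect form the viability kernel. It is the largest set on which MPC can be recursively feasible, and it is central to the analysis of MPC without terminal conditions (Boccia et al., 2014). In robotics it is commonly approximated from inside by testing a selection of evasive manoeuvres (Fraichard and Asama, 2004).

Rußwurm et al. (2021) used the theory of barriers (De Doná and Lévine, 2013) to describe the kernel of a four-dimensional robot facing one wall. Their barrier curves combine full braking with a single full turn. They left several walls as an open problem (their Remark 1), and proposed to use the kernel as the state constraint in MPC. With several walls, a barrier curve can graze one wall after another. First-order conditions then admit singular arcs and give no bound on the number of switches.

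Much more is known for a constant curvature bound. Shortest paths were classified by Dubins (1957), and among polygons by Jacobs and Canny (1989). In a convex polygon, eight pieces suffice for shortest paths (Agarwal et al., 2002) and five for reaching a point (Ahn et al., 2012). Without obstacles, two switches suffice to reach the boundary of the reachable set (Patsko et al., 2003), and Chen et al. (2021) characterize the attainable path lengths. Ruiz (2026) studies finite switching for time-optimal rest-to-rest motion with bounded wheel accelerations. We know of no exact finite description of the kernel of the braking robot for general polygons.

The present paper gives one. A longer path to the same position and heading leaves the robot slower, so the decisive paths are the locally *longest* ones. Along them, the second variation with respect to the switching times is negative. In a convex polygon, every switch must therefore be held in place by a wall contact. Bounding switches by a second variation is a classical method (Agrachev and Gamkrelidze, 1990). What is specific here is that the sign persists through any number of contacts.

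Section 2 recalls the model and reduces viability to braking. Section 3 analyses paths that cannot be lengthened. Section 4 treats the barrier in convex polygons, and Section 5 the kernel in general polygonal workspaces. Section 6 solves the case of an acute or right corner with symmetric steering bounds. Section 7 draws the consequences for MPC, and Section 8 concludes.

## 2. Recap on the Robot and its Barrier

Write $p=x_1+ix_2\in\mathbb C$ for the position, $\theta=x_3$ for the heading and $v=x_4$ for the speed. Let $\langle\cdot,\cdot\rangle$ be the Euclidean inner product. The dynamics are
$$\dot p=ve^{i\theta},\qquad \dot\theta=u_1,\qquad \dot v=u_2, \tag{1}$$
with measurable inputs $u_r\in[\underline u_r,\overline u_r]$, where $\underline u_r<0<\overline u_r$.

For a closed workspace $W\subset\mathbb C$, let $\mathbb X=\{x: p\in W\}$. The *viability kernel* $\mathcal A$ consists of the *viable* states, those from which some trajectory stays in $\mathbb X$ forever. The *barrier* is $\partial\mathcal A\cap\operatorname{int}\mathbb X$.

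The substitution $(\theta,v)\mapsto(\theta+\pi,-v)$ reduces negative speeds to positive ones, with reflected bounds on $u_2$. We therefore take $v\ge0$ and scale lengths so that $\underline u_2=-1$. Put
$$q=(p,\theta),\qquad u=u_1,\qquad U=[\underline u_1,\overline u_1],\qquad \Omega=\max\{-\underline u_1,\overline u_1\}.$$

A trajectory is *braking* if $u_2\equiv-1$. A *manoeuvre* from $(q,v)$ is a braking trajectory on $[0,v]$, and it is *safe* if it stays in $\mathbb X$. Steering is *bang-bang* if it consists of finitely many *arcs* with $u\equiv\underline u_1$ or $u\equiv\overline u_1$. The switches between arcs are called *reversals*. On a braking arc with $u\equiv\omega$,
$$p+\left(\omega^{-2}+iv\omega^{-1}\right)e^{i\theta}\quad\text{is constant}. \tag{2}$$

A path with curvature $\kappa(s)$ at arc length $s$ is *drivable from $v$* if $\sqrt{v^2-2s}\,\kappa(s)\in U$ for almost all $s<v^2/2$. The braking robot can follow such a path until it stops or the path ends. Since $0\in U$, the path is also drivable from every lower speed. The next lemma is an instance of the separation of path and speed (cf. Kant and Zucker, 1986).

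**Lemma 1.** *A state is viable if and only if it has a safe manoeuvre. The kernel is closed, and*
$$\mathcal A\cap\{v\ge0\}=\{(q,v): p\in W,\ 0\le v\le S(q)\}$$
*for a function $S$ with values in $[0,\infty]$, the maximal safe speed.*

*Proof.* Follow a trajectory in $\mathbb X$ with initial speed $v$ until its speed first vanishes, if ever. Its speed at arc length $s\le v^2/2$ is at least $\sqrt{v^2-2s}$. Its path therefore has length at least $v^2/2$ and is drivable from $v$. Conversely, the robot can remain at rest after a safe manoeuvre. Closedness follows from the Arzelà–Ascoli theorem applied to $\theta$. Monotonicity in $v$ was noted above. ∎

A *convex polygon* is a possibly unbounded set $P=\{p: g_j(p)\le0\text{ for all }j\}$ with nonempty interior. The finitely many $g_j$ are affine, have unit gradients $\nu_j$, and none is redundant. Its *walls* are the lines $g_j=0$. **Until the end of Section 4, $W=P$.**

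A *contact* is a pair $(t,j)$ with $t>0$ and $g_j(p(t))=0$. If the robot passes through a contact with positive speed, the contact is tangential and involves only one wall. Stopping at a vertex counts as two contacts.

**Definition 1.** A viable state with $v>0$ is *free* if it has a manoeuvre with $p(t)\in\operatorname{int}P$ for all $t>0$. Otherwise it is *critical*.

**Lemma 2.** *Let $x=(q,v)$ with $v>0$.*

*(a) Suppose that a safe manoeuvre from $x$ touches only walls through $p$, or only one wall $j$, for which $\langle\nu_j,e^{i\theta}\rangle\le0$. Then $x$ is free. The manoeuvre in Definition 1 can be chosen to begin with an arc, which turns away from the wall if $x$ is tangent to one.*

*(b) Suppose that a path in $P$ from $q$ to $q'$ is drivable from $v$ and touches only walls through $p$. If the braking robot stops on it, or reaches $q'$ with speed below $S(q')$, then $x$ is free.*

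*(c) For $p\in\operatorname{int}P$, the following are equivalent: $x$ is on the barrier; $x$ is critical; $v=S(q)$.*

*Proof.* (a) Let $J$ be the set of touched walls. In both cases $\langle\nu_j,e^{i\theta}\rangle\le0$ for $j\in J$, with equality for at most one $j$. Make a short full turn, away from that wall if there is one, and turn back to the heading $\theta$. Every $g_j$ with $j\in J$ strictly decreases. Then follow the translate of the given path, which is drivable because the speed has dropped. The other walls have positive distance from the given path, so a short enough turn avoids them.

(b) If the robot stops, apply (a). Otherwise let $v'>0$ be the arrival speed, and take a safe manoeuvre from $(q',v'')$ with $v''>v'$. Shrink its path about $p'$ by the factor $\rho=v'/v''$. The result has length at least $v'^2/2$. It is drivable from $v'$ because $v'^2-2s\le\rho^2(v''^2-2s/\rho)$. On it $g_j\le(1-\rho)g_j(p')$, so it touches only walls through $p'$. These pass through $p$ by assumption, and (a) applies.

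(c) If $v<S(q)$, then $x$ is free by (b). A free state with $p\in\operatorname{int}P$ is interior to $\mathcal A$ by continuity. An interior state satisfies $v<S(q)$. ∎

## 3. Paths that Cannot be Lengthened

### 3.1 Second variation

Consider a braking trajectory in $P$ on $[a,b]$. An *adjoint* is a pair $(\lambda,\psi)$ with the following properties. The function $\lambda:[a,b]\to\mathbb C$ is piecewise constant. It jumps only at finitely many tangential contacts $(\tau_n,j_n)$ in $(a,b)$, by $-\mu_n\nu_{j_n}$ with $\mu_n\ge0$. Writing $\lambda_\parallel=\langle\lambda,e^{i\theta}\rangle$ and $\lambda_\perp=\langle\lambda,ie^{i\theta}\rangle$, the Lipschitz function $\psi$ satisfies
$$\dot\psi=-v\lambda_\perp,\qquad u\psi=\min_{u'\in U}u'\psi\qquad\text{a.e.} \tag{3}$$

Below, $u\psi$ denotes this minimum, which is negative wherever $\psi\neq0$. The jumps of $\lambda$ are orthogonal to the heading, so $\lambda_\parallel$ is Lipschitz with $\dot\lambda_\parallel=u\lambda_\perp$. Hence, while $v>0$,
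$$E:=\lambda_\parallel+\frac{u\psi}{v}\qquad\text{satisfies}\qquad \dot E=\frac{u\psi}{v^2}\le0. \tag{4}$$

Now let the steering be bang-bang with reversals $t_1<\dots<t_k$. Put $t_0=a$, $t_{k+1}=b$, and let $u=\omega_l$ on $(t_l,t_{l+1})$. By (3), $\psi$ vanishes at each reversal. No reversal is a contact time, since the robot must turn away from the wall on both sides of a tangential contact.

Move each reversal $t_l$ to $t_l+\sigma\delta_l$. The heading on arc $l$ changes by $\sigma\eta_l$, where
$$\eta_0=0,\qquad \eta_l-\eta_{l-1}=(\omega_{l-1}-\omega_l)\delta_l .$$
Let $G_n$ be the local maximum of $g_{j_n}(p(t))$ near $\tau_n$. This maximum is nondegenerate, so $G_n$ depends smoothly on the reversal times. Keeping the adjoint fixed, set
$$\Lambda=\langle\lambda(b),p(b)\rangle+\sum_n\mu_nG_n .$$

**Lemma 3.** *Suppose that $\psi(b)=0$, or that $\eta_k=0$ and $v(b)>0$. Then $\Lambda(\sigma)-\Lambda(0)=\frac12Q\sigma^2+O(\sigma^3)$ with*
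$$Q\le-\sum_{l=1}^k\eta_l^2I_l,\qquad I_l:=\int_{t_l}^{t_{l+1}}\frac{|\psi|}{|\omega_l|v^2}\,dt. \tag{5}$$

*Proof.* If the contact times are frozen, $\Lambda$ equals $\int_a^b v\langle\lambda,e^{i\theta}\rangle dt$ plus a constant. Its first-order term is $\sigma\sum_l\eta_l(\psi(t_l)-\psi(t_{l+1}))=0$. There are three second-order contributions.

- Expanding $e^{i\theta}$ on arc $l$ gives $-\frac12\sigma^2\eta_l^2\int v\lambda_\parallel\,dt$.
- Near $t_l$, the change of heading differs from the step function $\sigma\eta$ by a triangle of signed area $-\frac12(\omega_{l-1}-\omega_l)\sigma^2\delta_l^2$. This is weighted by $-\dot\psi(t_l)$, and $(\omega_{l-1}-\omega_l)\dot\psi(t_l)\ge0$ by (3).
- A contact on arc $l$ moves by $-\sigma\eta_l/\omega_l$ in time. This adds $\frac12\sigma^2\eta_l^2\mu_nv(\tau_n)/|\omega_l|$.

Thus
$$Q=\sum_{l=1}^k|\dot\psi(t_l)|\frac{(\eta_l-\eta_{l-1})^2}{|\omega_l|+|\omega_{l-1}|}-\sum_{l=1}^k K_l\eta_l^2,$$
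$$K_l=\int_{t_l}^{t_{l+1}}v\lambda_\parallel\,dt-\sum_{t_l<\tau_n<t_{l+1}}\frac{\mu_nv(\tau_n)}{|\omega_l|}.$$

On arc $l$ we have $\dot\lambda_\perp=-\omega_l\lambda_\parallel$ between contacts. At a contact, $\nu_{j_n}=-i\operatorname{sign}(\omega_l)e^{i\theta}$, so $\lambda_\perp$ jumps by $\mu_n\operatorname{sign}\omega_l$. Therefore $K_l=-\omega_l^{-1}\int v\,d\lambda_\perp$.

If $\eta_l\ne0$, then $\psi$ vanishes at both ends of the arc, and $\psi=O(v^2)$ at an end where $v=0$. Two integrations by parts and $\omega_l\psi\le0$ give
$$K_l=\frac{\dot\psi(t_{l+1})-\dot\psi(t_l)}{\omega_l}-\int_{t_l}^{t_{l+1}}\frac{\psi\,dt}{\omega_lv^2}=\frac{|\dot\psi(t_l)|+|\dot\psi(t_{l+1})|}{|\omega_l|}+I_l .$$
Now (5) follows from the Cauchy–Schwarz inequality
$$\frac{(\eta_l-\eta_{l-1})^2}{|\omega_l|+|\omega_{l-1}|}\le\frac{\eta_l^2}{|\omega_l|}+\frac{\eta_{l-1}^2}{|\omega_{l-1}|}.\qquad∎$$

### 3.2 Maximal trajectories

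**Definition 2.** A braking trajectory in $P$ can be *lengthened* on $[a,b]$, where $v(b)>0$, if some strictly longer path in $P$ joins $q(a)$ to $q(b)$, is drivable from $v(a)$, and touches only walls through $p(a)$. The trajectory is *maximal* if it cannot be lengthened on any such interval.

Let $\alpha_0\in(0,\pi/2]$ be the smallest angle between non-parallel walls, or $\pi/2$ if there are none. Let $\Delta$ be the smallest distance between parallel walls, or $\infty$ if there are none. For initial speeds up to $v^0$, fix $\varepsilon>0$ with
$$\Omega\varepsilon<\alpha_0,\qquad v^0\varepsilon\tan(\Omega\varepsilon)<\Delta. \tag{6}$$

To see what (6) provides, take a tangential contact with wall $j$. Choose coordinates in which this wall is the horizontal axis, $P$ lies above it, and the heading is zero. Consider a path from the contact point with $|\theta|\le\Omega\varepsilon$ and horizontal extent at most $v^0\varepsilon$. Its height stays below $\Delta$, and the constraint function of every non-horizontal wall is strictly monotone along it. In particular, all tangential contacts in the next $\varepsilon$ time units are with wall $j$.

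**Proposition 1.** *Let a braking trajectory on $[0,T]$ with initial speed at most $v^0$ be maximal.*

*(a) Any interval of length $\varepsilon$ contains at most two of the contact times in $(0,T)$.*

*(b) On any open interval without contacts, the steering is bang-bang with at most two reversals.*

*Proof.* (a) Suppose that $\tau_1<\tau_2<\tau_3\le\tau_1+\varepsilon$ are contact times, and use the coordinates above. The two pieces between these contacts have lengths $\ell_1,\ell_2$ and horizontal extents $c_1,c_2$. Choose the piece $r$ for which $\ell_r/c_r$ is largest. Dilate it by $\rho=(c_1+c_2)/c_r>1$ and place it so that it joins $q(\tau_1)$ to $q(\tau_3)$. The new path has length $\rho\ell_r\ge\ell_1+\ell_2$. By (6), it lies in $P$ and touches no other wall.

The point at arc length $s$ of the chosen piece is now passed with squared speed $v(\tau_1)^2-2\rho s$, unless the robot has stopped. For $r=1$, this is at most the old squared speed. For $r=2$, it is at most
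$$v(\tau_3)^2+2\rho(\ell_2-s)\le\rho\left(v(\tau_3)^2+2(\ell_2-s)\right),$$
and the right side is $\rho$ times the old squared speed. The curvature is divided by $\rho$. So in both cases the turning rate lies in $\rho^{-1/2}U\subset\operatorname{int}U$.

The new path is the graph of a function $f\ge0$ with bounded second derivative. Replace $f$ by $(1+\sigma)f$ with small $\sigma>0$, or by a small smooth nonnegative bump if $f\equiv0$. The length strictly increases, the speed at each abscissa does not increase, and the curvature changes by an arbitrarily small amount. This lengthens the trajectory, a contradiction.

(b) Let $[a,b]$ be a compact subinterval. Among braking trajectories in $\operatorname{int}P$ with positive speed, ours maximizes the arrival time at $q(b)$. Apply the maximum principle for fixed end states and free final time (Pontryagin et al., 1962). It yields a constant $\lambda$, a function $\psi$ satisfying (3), and a number $\lambda_0\ge0$, not all zero, with $v(b)E(b)=\lambda_0$. By (4), $E\ge0$ on $[a,b]$, that is,
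$$\lambda_\parallel\ge|u\psi|/v. \tag{7}$$
In particular $\lambda\neq0$.

Suppose that zeros of $\psi$ accumulate at some time. There $\lambda_\perp=0$, so $E=|\lambda|$ by (7). The function $F=|\lambda|-E$ satisfies $0\le\dot F=|u\psi|/v^2\le F/v$. Gronwall's inequality gives $F\equiv0$, so the path is straight. A small bump lengthens it, a contradiction. Thus $\psi$ has finitely many zeros, and the steering is bang-bang.

Suppose there are three reversals, and shorten $[a,b]$ so that it contains exactly three. Vary them subject to $\eta_3=0$, which preserves $\theta(b)$. The derivative of $p(b)$ is
$$(\eta_1,\eta_2)\mapsto i(\eta_1z_1+\eta_2z_2),\qquad z_l=p(t_{l+1})-p(t_l).$$
We have $\langle\lambda,iz_l\rangle=\psi(t_l)-\psi(t_{l+1})=0$, and $\langle\lambda,z_l\rangle>0$ by (7). So $z_1$ and $z_2$ are positive multiples of $\lambda$. The implicit function theorem gives a regular curve of variations along which $p(b)$ moves only parallel to $\lambda$. By Lemma 3, it moves strictly in the direction $-\lambda$.

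At an interior maximum of $|\psi|$ on $[t_1,t_2]$, the heading vector is $\lambda/|\lambda|$. The varied arc still passes through this heading. Insert there a straight segment that restores $p(b)$. The later part of the path is then driven more slowly, so the trajectory has been lengthened. This is a contradiction. ∎

## 4. The Barrier in a Convex Polygon

Take a trajectory that starts at a critical state, for instance on the barrier, and stays in $\mathbb X$ forever. Let $\bar t$ be the infimum of the times at which its state is not critical. We call $[0,\bar t]$ its *forced phase*.

**Theorem 1.** *In a convex polygon, every forced phase has the following properties.*

*(a) $\bar t>0$, the point $p(\bar t)$ is on a wall, and $x(\bar t)$ is free or at rest.*

*(b) On $[0,\bar t]$ the robot brakes fully, steers bang-bang, and has finitely many contacts.*

*(c) For every $s\in[0,\bar t)$, the number $k$ of reversals in $(s,\bar t)$ and the number $m$ of contacts in $(s,\bar t]$ satisfy*
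$$k\le m-1 .$$

*Proof.* (a), (b). Let $a<\bar t$, and take $b>a$ so close to $a$ that the path on $[a,b]$ touches only walls through $p(a)$. If the robot did not brake fully there, a braking robot on the same path would stop, or reach $q(b)$ with speed below $v(b)\le S(q(b))$. Then $x(a)$ would be free by Lemma 2(b). So the robot brakes fully on $[0,\bar t]$, and $\bar t\le v(0)$. The same lemma shows that the forced phase is maximal. Proposition 1 now gives (b).

If $v(\bar t)>0$, there are free states at times $t\ge\bar t$ arbitrarily close to $\bar t$. Follow the path to such a state and continue inside $\operatorname{int}P$. This touches only walls through $p(\bar t)$, so $x(\bar t)$ is free by Lemma 2(a). In particular $\bar t>0$. If $p(\bar t)$ were interior to $P$, slightly earlier states would be free. This proves (a).

(c) *Set-up.* After increasing $s$ slightly, we may assume $p(s)\in\operatorname{int}P$. If $v(\bar t)=0$, put $b=\bar t$. Otherwise continue after $\bar t$ with the manoeuvre from Lemma 2(a). It prolongs the last arc and has no further contacts. Choose $b>\bar t$ on this arc.

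Let $(\tau_n,j_n)$, $n=1,\dots,m$, be the contacts after $s$. For contacts with positive speed, define $G_n$ as in Section 3.1. For contacts at rest, put $G_n=g_{j_n}(p(b))$.

Under a variation of size $\sigma$, the maximum of $g_{j_n}$ near a contact at rest is $G_n+O(\sigma^3)$. This is clear if the final heading is transversal to the wall. If it is parallel, $g_{j_n}$ can decrease only on a final interval of length $O(\sigma)$, where its derivative is $O(\sigma^2)$.

For another admissible steering input $\tilde u$ from $x(s)$, with heading $\tilde\theta$, put
$$D_n(\tilde u)=\int_s^{\tau_n}v\,\langle\nu_{j_n},ie^{i\theta}\rangle(\tilde\theta-\theta)\,dt .$$
Call $\mu\in\mathbb R^m_{\ge0}\setminus\{0\}$ a *multiplier* if $\mu\cdot D(\tilde u)\ge0$ for all $\tilde u$.

*Step 1: if a variation $\delta$ of the reversal times gives $G=\sigma^2c+O(\sigma^3)$, then some multiplier satisfies $\mu\cdot c\ge0$.*

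Consider the open convex cone
$$\{KD(\tilde u)+r:\ K\ge0,\ \tilde u\text{ admissible},\ r\in\mathbb R^m_{>0}\}.$$
If it does not contain $-c$, a separating vector is the required multiplier. Otherwise $c+KD(\tilde u)<0$ componentwise for some $K$ and $\tilde u$. Let $u_\sigma$ be the input with moved reversals, and apply the admissible input $(1-K\sigma^2)u_\sigma+K\sigma^2\tilde u$. Relative to $u_\sigma$, it changes $p(t)$ by
$$K\sigma^2\int_s^t ive^{i\theta}(\tilde\theta-\theta)\,dt'+O(\sigma^3).$$
This integral is continuous in $t$. So for small $\sigma\neq0$, we have $g_{j_n}<0$ on a fixed small neighbourhood of each $\tau_n$. All other constraints hold strictly by compactness. Thus $x(s)$ is free, a contradiction.

Taking $\delta=0$ shows in particular that multipliers exist.

*Step 2: the adjoint of a multiplier.* Put
$$\lambda(t)=\sum_{\tau_n>t}\mu_n\nu_{j_n}\quad(t<b),\qquad \lambda(b)=\lambda(b^-),\qquad \psi(t)=\int_t^bv\lambda_\perp\,dt' .$$
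Then $\mu\cdot D(\tilde u)=\int_s^b\psi(\tilde u-u)\,dt$, so (3) holds. The function $\Lambda$ of Lemma 3 equals $\mu\cdot G$ up to a constant.

Let $\tau^*$ be the last contact time with positive weight. Just before $\tau^*$ we have $\lambda\ne0$, because the normals at a boundary point of $P$ are positively independent. The robot reaches walls from inside, so $E(\tau^{*-})=\lambda_\parallel(\tau^{*-})\ge0$.

We claim that $\psi$ vanishes identically on no subinterval of $(s,\tau^*)$. On such an interval $\lambda_\perp\equiv0$. The heading rotates and $\lambda$ is piecewise constant, so $\lambda=0$ and $E=0$ there. By (4), $E$ and $\psi$ then vanish up to $\tau^*$. The same reasoning gives $\lambda=0$ just before $\tau^*$, a contradiction.

*Step 3: counting.* Let $G':\mathbb R^k\to\mathbb R^m$ be the derivative of $G$ with respect to the reversal times. Suppose that $G'\delta=0$ with $\delta\neq0$, and let $t_l$ be the first reversal that moves. Then $\eta_l\ne0$.

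Apply Steps 1 and 2 with a new starting time just before $t_l$, so that all remaining contacts come after $t_l$. Every multiplier then has $\tau^*>t_l$, and hence $I_l>0$. By Lemma 3, every multiplier satisfies $2\mu\cdot c=Q<0$. This contradicts Step 1, so $G'$ is injective.

Finally, take a multiplier $\mu$ for the original $s$. By Lemma 3, $\mu\cdot G'\delta=0$ for all $\delta$. So the range of $G'$ lies in a hyperplane, and $k\le m-1$. ∎

**Remark 1.** With a single wall, the state at the first contact is at rest, or free by Lemma 2(a). Hence $m=1$ and $k=0$. This explains the single turns in Proposition 1 of Rußwurm et al. (2021), and also covers barrier curves that end at rest on the wall.

## 5. Viability Kernel for Polygonal Workspaces

A *polygonal workspace* is a finite union of convex polygons. It may be non-convex and may enclose obstacles.

**Theorem 2.** *Let $W$ be a polygonal workspace. There is a constant $C$, depending only on $W$ and the input bounds, with the following property. A state with speed $v^0$ is viable if and only if it has a safe bang-bang manoeuvre with at most $C(1+v^0)^{3/2}$ reversals.*

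*If $W$ is a convex polygon, the manoeuvre can be chosen with no more reversals than contacts, and with at most $6v^0/\varepsilon+8$ reversals, for $\varepsilon$ as in (6).*

*Proof.* By Lemma 1, it suffices to construct the manoeuvre from a viable state.

*Convex case.* We alternate between two modes. From a critical state, follow a forced phase to its end. From a free state, start the arc given by Lemma 2(a) and hold it as long as the state is free.

Along a held arc, a free state remains free for some time. In $\operatorname{int}P$ this follows from continuity. At a contact the arc turns away from the wall, so it follows from Lemma 2(a). Since $\mathcal A$ is closed, a held arc therefore ends at rest or at a critical state.

Let two consecutive forced phases end at times $\bar t_1<\bar t_2<v^0$, and suppose that $\bar t_2-\bar t_1\le\varepsilon$. By (6), only one wall is touched on $[\bar t_1,\bar t_2]$. The second phase begins after a turn away from this wall by less than $\pi/2$, and it ends at a free state. By Lemma 2(a), its initial state is free, a contradiction. So there are at most $v^0/\varepsilon+2$ forced phases.

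By Proposition 1(a), a phase of duration $T$ has $m\le2T/\varepsilon+4$ contacts. It contributes at most one reversal at its start, at most $m-1$ inside, and none at its end. Summing over the phases gives both bounds.

*General case.* Consider the walls of all the polygons whose union is $W$. Cut the plane along the vertical walls and along the vertical lines through all crossings of walls. In each open slab, the connected components of $W$ are convex, and their closures are convex polygons contained in $W$. Do the same with horizontal cuts. Call the finitely many resulting polygons *cells*. For a small constant $c>0$, the number $\varepsilon=c(1+v^0)^{-1/2}$ satisfies (6) for every cell.

Take a safe manoeuvre. On any time interval shorter than $\pi/(4\Omega)$, one of the coordinates $x_1,x_2$ is strictly monotone. The path therefore splits into $n=O(1+v^0)$ pieces, each lying in one cell. We replace these pieces in order, reaching each junction at no more than the original speed.

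Suppose that the robot is at the start of a piece that lies in the cell $P$ and ends at $q'$. If its state is viable for the workspace $P$, finish by the convex case. This happens at the last piece at the latest.

Otherwise the robot cannot stop while remaining in $P$. Among the braking trajectories in $P$ that reach $q'$, choose one with the latest arrival time. It exists by the Arzelà–Ascoli theorem. It is maximal, since lengthening it would produce a later arrival or a stop in $P$. By Proposition 1, it is bang-bang with $O(1+T/\varepsilon)$ reversals, where $T$ is its duration. The rest of the original path remains drivable.

The durations add up to $v^0$. The total number of reversals is thus $O(n+v^0/\varepsilon)=O((1+v^0)^{3/2})$. ∎

**Corollary 1.** *For a polygonal workspace, $\mathcal A$ is subanalytic. Its boundary is a locally finite union of analytic manifolds.*

*Proof.* On a bounded set of states, a fixed number of reversals suffices. By (2), the position along a bang-bang manoeuvre is a piecewise analytic function of the initial state, the reversal times and $t$, with pieces defined by linear inequalities. Viability means that there exist reversal times such that $p(t)\in W$ for all $t\in[0,v^0]$. Both quantifiers range over bounded sets. Subanalytic sets are closed under finite Boolean operations, closures and projections of bounded sets, and they admit locally finite analytic stratifications (Bierstone and Milman, 1988). ∎

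A dead-end corridor shows that the exponent $3/2$ cannot be lowered.

**Proposition 2.** *Let $U=[-1,1]$, $W=\{x_1\le0,\ |x_2|\le\Delta/2\}$ and $v^0>5\Delta$. Let $d$ be the least number for which the state $p=-d$, $\theta=0$, $v=v^0$ is viable. Then every trajectory from this state that stays in $\mathbb X$ has at least $(v^0)^{3/2}/(9\sqrt\Delta)-1$ reversals. Moreover, $d>(v^0)^2/5$.*

*Proof.* By minimality of $d$, every safe manoeuvre touches the end wall. So the state is critical, and by Theorem 1(a) every forced phase touches the end wall.

Put $\varphi=\sqrt{5\Delta/v^0}<1$. Suppose that $|\theta|$ first reaches $\varphi$ at a time $t\le\min\{\bar t,v^0/2\}$. In the preceding $\varphi$ time units, the robot would move sideways by at least
$$\tfrac12v^0(1-\cos\varphi)>\tfrac15v^0\varphi^2=\Delta,$$
which is impossible. So $|\theta|<\varphi$ on $[0,\min\{\bar t,v^0/2\}]$. The end wall cannot be touched with such a heading and positive speed, so $\bar t>v^0/2$.

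Each arc in $[0,v^0/2]$ lasts less than $2\varphi$, which gives the bound on reversals. The distance travelled in this time is $3(v^0)^2/8$, so $d\ge\frac38(v^0)^2\cos1>(v^0)^2/5$. ∎

## 6. Viability Kernel for Two Walls

Assume symmetric steering bounds, scaled so that $U=[-1,1]$ and $\underline u_2=-1$. Let $P$ be the wedge with apex $0$ and opening angle $\alpha=2\beta\in(0,\pi/2]$ given by
$$g_\pm(p)=\langle\pm ie^{\mp i\beta},p\rangle\le0 .$$
We call $g_+=0$ the upper wall and $g_-=0$ the lower wall. Along trajectories,
$$\dot g_+=v\sin(\theta+\beta),\qquad \dot g_-=v\sin(\beta-\theta).$$
Take $\theta\in[-\pi,\pi]$. If $|\theta|\ge\pi-\beta$, driving straight is always safe, so $S(q)=\infty$. From now on $|\theta|<\pi-\beta$.

A braking full turn *escapes* if it stays in $P$ until the robot stops or $|\theta|=\pi-\beta$. A *wall state* has $v>0$ and lies on the lower wall with $\theta=\beta$, or on the upper wall with $\theta=-\beta$.

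For $\chi=\theta+\beta\in(0,\pi)$, follow the right turn ($u=-1$) until $\theta=-\beta$ or the robot stops. Let $z$ be its end point and $w=\max\{v-\chi,0\}$ its end speed. The maximum of $g_+$ along it is
$$R=g_+(z)=g_+(p)+\int_0^{\min\{\chi,v\}}(v-r)\sin(\chi-r)\,dr .$$
Replacing $\chi$ by $\pi-\chi$ in the last expression gives the maximum $L$ of $g_+$ along the left turn, followed until $\theta=\pi-\beta$ or rest. Comparing the integrands shows that
$$L=R\ \text{ if }\chi=\pi/2\text{ or }v=0,\qquad L<R\ \text{ if }\chi>\pi/2\text{ and }v>0. \tag{8}$$

Now let the starting state of the right turn move along a left turn. At any fixed time, the heading on the right turn then increases at rate 2. If $w>0$, its end time also increases at rate 2. Hence $\dot z=2i(z-p)+2we^{-i\beta}$, and
$$\dot R=2\int v\cos(\theta+\beta),\qquad \frac{d}{dt}g_-(z)=2w\sin\alpha-2\int v\cos(\theta-\beta), \tag{9}$$
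where the integrals run over the right turn. In particular, $R$ strictly increases while $0<\chi\le\pi/2$ and $v>0$.

**Definition 3.** The *left slalom* brakes fully and steers as follows.

1. If the left turn escapes, follow it and then go straight.
2. Otherwise turn left until the unique time, if there is one, with $0<\chi\le\pi/2$, $v>0$ and $R=0$.
3. From there turn right up to the point $z$ on the upper wall. If $w>0$, continue with the right slalom.

The *right slalom* is the mirror image. A slalom is *safe* if all required reversal times exist and it stays in $P$.

Going from one wall state to the next takes at least $\alpha$ time units, so a slalom is finite.

**Theorem 3.** *Consider the wedge with $\alpha\le\pi/2$ and $U=[-1,1]$.*

*(a) A wall state is viable if and only if the slalom that first turns away from its wall is safe.*

*(b) For $p\in\operatorname{int}P$ and $|\theta|<\pi-\beta$,*
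$$S(q)=\max\{v:\ \text{the left or the right slalom from }(q,v)\text{ is safe}\}.$$

*(c) If $\alpha\le\pi/3$, there is a viable state from which every trajectory that stays in $\mathbb X$ has at least $1/(2\pi\alpha)-1$ reversals.*

*Proof.* *Forced phases.* Before $\bar t$, a forced phase has $|\theta|<\pi-\beta$. A left arc can pass through a wall state only on the lower wall, and a right arc only on the upper wall. So each arc has at most one such contact. All other contacts occur at $\bar t$, either with $|\theta|=\pi-\beta$ or at rest. There is at most one of them, unless the robot stops at the apex, in which case there are two.

Suppose that there are $k\ge1$ reversals. By Theorem 1(c), the $k$ arcs after the first reversal carry at least $k+1$ contacts. This leaves two possibilities.

- The robot does not stop at the apex. Then each of these arcs passes through a wall state, and the last arc escapes.
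- The robot stops at the apex. Then the last arc passes through no wall state, since it would move away from that wall afterwards. So each of the other $k-1$ arcs passes through one. The final heading lies in $[-\beta,\beta]$, because both walls are reached from inside.

In both cases, $\chi>0$ and $R=0$ at every reversal from left to right. If $\chi>\pi/2$ there, then $L<0$ by (8), and $\theta>\pi/2-\beta\ge\beta$. The left turn would then escape inside $\operatorname{int}P$, and the state would be free. Hence $\chi\le\pi/2$. The mirrored statements hold at the other reversals.

Thus, for $k\ge1$, the slalom with the same first turn coincides with the forced phase, unless it leaves it by an escaping turn. Either way it is safe. For $k=0$, the forced phase is a single turn that escapes or ends at a wall state.

(a) A safe slalom proves viability. Conversely, take a viable wall state on the lower wall whose left turn does not escape. Then $L>0$. Translate the upper wall inwards as far as possible while keeping the state viable. The state is critical for the resulting wedge.

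Its forced phase begins with a left turn. This turn neither escapes nor reaches another wall state, so it ends with a reversal at some time $t_1$. At that time $\chi\le\pi/2$, and $R\le0$ with respect to the original wall. The next arc reaches the translated wall at $z(t_1)$, either at rest or in a wall state that is viable for the smaller wedge.

Continue the left turn beyond $t_1$. When $\chi$ reaches $\pi/2$ or $v$ reaches $0$, we have $R=L>0$ by (8). So the reversal time $t^*\ge t_1$ of the slalom in the original wedge exists.

On $[t_1,t^*]$, the speed $w$ does not increase. Along each of the corresponding right turns, $\theta-\beta\in[-\alpha,\pi/2-\alpha]$, so $\cos(\theta-\beta)\ge0$. If $w>0$, this angle sweeps all of $[-\alpha,0]$ with $v\ge w$. Thus $\int v\cos(\theta-\beta)\ge w\sin\alpha$, and $g_-(z)$ does not increase, by (9).

The slalom therefore reaches the upper wall with no greater speed than at $z(t_1)$, and no closer to the lower wall. By translation and Lemma 1, its state there is viable. The right arc leading there stays in $P$, since $g_+\le R=0$ on it and $g_-$ attains its maximum at an end point. The robot has stopped or its speed has dropped by at least $\alpha$, so induction proves (a).

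(b) Whatever the input, the heading points towards one of the walls for a time bounded below independently of $v$. So $S(q)<\infty$, and $(q,S(q))$ is critical by Lemma 2(c).

We have shown that a slalom from this state is safe, except when the forced phase is a single turn ending at a wall state. In that case the slalom from the wall state is safe by (a). The reversal time along a turn is unique, so the slalom from $(q,S(q))$ that begins with this turn is safe as well. No slalom is safe at a higher speed.

(c) Take the viable wall state on the lower wall with speed $1/\alpha$ that is closest to the apex. It is critical.

A critical wall state with speed $v\le1/\alpha$ lies within $v^2/2$ of the apex, by Lemma 2(a) applied to straight braking. Its distance from the other wall is thus at most $\alpha v^2/2\le v/2$. A turn from it to $|\theta|=\pi-\beta$ needs $v\ge\pi-\alpha$, and approaches the other wall by
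$$\int_0^{\pi-\alpha}(v-r)\sin(\alpha+r)\,dr=v(1+\cos\alpha)-(\pi-\alpha)+\sin\alpha>\frac v2 .$$
So such a turn leaves $P$. By the description of forced phases above, every forced phase from the chosen state ends at rest, at $\bar t=1/\alpha$. Each of its arcs lasts less than $2\pi$, which gives the bound. ∎

## 7. MPC: Recursive Feasibility

Let $\mathbb X_T$ be the set of states from which the constraints can be met on $[0,T]$. It is the feasible set of MPC without terminal conditions. In the corridor of Proposition 2, take $p=-(v^0)^2/5$ and $\theta=0$ with $v^0>5\Delta$. This state is not viable, but driving straight shows that it belongs to $\mathbb X_T$ for $T\le v^0/5$. So already for three walls, there may be no finite horizon with $\mathbb X_T=\mathcal A$.

Theorem 2 allows the replacement of $\mathbb X$ by $\mathcal A$ proposed by Rußwurm et al. (2021) to be carried out exactly.

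**Corollary 2.** *Fix a polygonal workspace, a horizon $T>0$ and a sampling period of at most $T$. For the measured speed $\hat v$, put*
$$N=\left\lceil C\left(1+|\hat v|+T\max\{-\underline u_2,\overline u_2\}\right)^{3/2}\right\rceil,$$
*with $C$ as in Theorem 2 for both directions of travel. Require the prediction to stay in $\mathbb X$ and to be followed by a safe bang-bang manoeuvre with at most $N$ reversals. This is equivalent to requiring $x(t)\in\mathcal A$ on $[0,T]$. The resulting scheme is feasible exactly on $\mathcal A$ and is recursively feasible.*

*Proof.* By Theorem 2, the manoeuvre exists if and only if $x(T)\in\mathcal A$. A trajectory in $\mathbb X$ that ends in $\mathcal A$ lies in $\mathcal A$ throughout. Every viable state has such a trajectory. ∎

The additional decision variables are the $N$ reversal times and the direction of the first turn. In a convex polygon, each $g_j$ attains its maximum on an arc at an end point or where the heading is parallel to wall $j$. By (2), safety of the manoeuvre then reduces to finitely many explicit inequalities.

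## 8. Conclusion

For the point robot (1), viability in a polygonal workspace is decided by full braking and finitely many steering reversals. Their worst-case number grows like the power $3/2$ of the speed. In convex polygons, every forced phase has fewer reversals than contacts. For acute and right corners with symmetric steering bounds, this identifies the kernel through two slaloms.

The count in Theorem 1 uses convexity and straight walls, and we make no claim for curved walls. Corollary 2 concerns feasibility only. How far the exact kernel constraint shortens the *stabilizing* horizon remains open.
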